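# A power saving for the size of Weisfeiler-Leman equivalence classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of Graph Neural Networks (GNNs) is commonly measured against the Weisfeiler-Leman (WL) hierarchy of isomorphism tests. Covering spaces show that the first test in this hierarchy has very large equivalence classes: one class can contain $2^{\Omega(n^2)}$ graphs on $n$ nodes. In this article, we prove that every equivalence class of the 4-WL test contains at most $2^{n^{2-c}}$ graphs, for an absolute constant $c>0$ and all large $n$. Nothing is assumed about the graphs, and two rounds of the test suffice. The proof rests on an anti-concentration inequality for bilinear forms in random vectors of polynomially small entropy rate. Finally, we show that the same statement for 3-WL would give a power saving for the number of Hadamard matrices.

## 1. Introduction

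Message passing GNNs separate no more graphs than the WL test does (Morris et al., 2019; Xu et al., 2019), and higher order architectures are built to match the stronger $k$-WL tests (Maron et al., 2019). No fixed order identifies all graphs (Cai et al., 1992). The quantitative question remains: how much of a graph can a test of fixed order fail to see? The number of bits lost is the logarithm of the size of an equivalence class.

Bamberger (2022) described the classes of the ordinary test through covering spaces, proved a super-exponential lower bound on their size, and proposed studying the higher order tests on these families of covers. For dense base graphs the loss is of the largest possible order. Indeed, the $2^{\binom m2}$ labelled double covers of $K_m$ all lie in one class.

In this paper, we show that at order four only a polynomially small fraction of the $\binom n2$ bits can be lost, whatever the graph. We state the main result first and give the definitions in Section 2.1. Throughout, $c=10^{-4}$ and $n$ is sufficiently large. We have not tried to optimise $c$.

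**Theorem 1.1.** *For every graph $G$ on the vertex set $[n]$, at most $2^{n^{2-c}}$ graphs on $[n]$ are indistinguishable from $G$ by two rounds of the 4-WL test. In particular, for every $k\ge4$, every $k$-WL equivalence class of $n$-vertex graphs has at most $2^{n^{2-c}}$ members.*

Thus, under any probability distribution on graphs, the conditional entropy of the graph given its 4-WL colour histogram is at most $n^{2-c}$ bits.

The difficult graphs are the highly regular ones, on which the test produces few colours and so reports very little. We show that such graphs are rare. The simplest form of this statement does not mention the test.

**Theorem 1.2.** *There are at most $2^{n^{2-c}}$ matrices $A\in\{0,1\}^{n\times n}$ for which the sums $\sum_yA_{uy}A_{vy}A_{wy}A_{xy}$, with $u,v,w,x\in[n]$, take at most $n^{1/25}$ distinct values.*

The proof of Theorem 1.1 has two parts. Linear algebra first splits a class into few families, within each of which many common neighbour counts are confined to short lists. These counts are bilinear forms in pairs of rows of the adjacency matrix. We then show that independent rows of high entropy almost never respect all the lists, whereas a large family always yields rows that have high entropy and are nearly independent.

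### 1.1. Related work

**WL equivalence classes:** Colour refinement identifies almost every graph (Babai et al., 1980), but this says nothing about the worst class. For every fixed $k$, attaching the graphs of Cai et al. (1992) along a path gives classes with $2^{\Omega(n)}$ non-isomorphic members. Dahan et al. (2026) proved that order $O(\varepsilon^{-1}\log n)$ separates graphs at edit distance $\varepsilon n^2$. This bounds the size of a class, but gives a power saving only when the order is a power of $n$. Pikhurko & Verbitsky (2026) showed that at any fixed order, equivalent graphs can disagree on almost half of all pairs under every relabelling. Theorem 1.1 therefore cannot be proved by showing that equivalent graphs are close. We know of no earlier power saving at a fixed order.

**Anti-concentration:** Ferber et al. (2018) used anti-concentration to count Hadamard matrices. Rao & Yehudayoff (2022) proved sharp anti-concentration for the inner product of independent vectors drawn from subsets of the cube whose sizes multiply to at least $2^{1.01n}$. We need entropy $n^{1-\Omega(1)}$ and many forms at once. Over $\mathbb F_2$, a regularity lemma for bilinear maps in this entropy range is Theorem 6.2 of *Low-Error Extractors* (2027). Our forms are real, and we do not use that result.

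**Borrowed techniques:** Conditioning on random variables to decorrelate the others is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Splitting a measure into pieces of controlled covariance is in the spirit of Eldan (2020). We also use row sampling (Frieze et al., 2004), submatrices of maximal volume (Goreinov et al., 1997), amplification of bias by sums of independent copies (Bourgain, 2005), Lindeberg's replacement method, and the Fourier method of Esseen and Halász.

## 2. Proof of the main Theorem

### 2.1. Definitions

Logarithms are natural and $C$ denotes an absolute constant that may change between occurrences. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Entropy, mutual information and relative entropy are $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$. We use Schur's theorem: if $B,B'$ are positive semidefinite, then so is their entrywise product $B\circ B'$, and $\|B\circ B'\|\le\|B\|\max_xB'_{xx}$. We fix
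$$\eta=n^{-1/9000},\qquad t=\eta^{-12},\qquad b=\lfloor\eta^{-27}\rfloor,\qquad K=10\eta^{-2},\qquad\Lambda=n^{1/50}.$$

We start with the test, and with the part of its output that we use.

**Definition 2.1.** For $k\ge2$, the *$k$-WL test* colours $k$-tuples of vertices. The colour $\chi_0(\bar v)$ records the equalities and adjacencies within $\bar v$. The colour $\chi_{r+1}(\bar v)$ consists of $\chi_r(\bar v)$ and the multiset, over all vertices $y$, of the sequences $(\chi_r(\bar v[y/1]),\dots,\chi_r(\bar v[y/k]))$. Here $\bar v[y/j]$ is $\bar v$ with its $j$th entry replaced by $y$. Two graphs are *indistinguishable by $r$ rounds* if their multisets of colours $\chi_r$ agree, and *equivalent* if this holds for all $r$. In the GNN literature this is the folklore $k$-WL test.

**Definition 2.2.** Let $A\in\{0,1\}^{n\times n}$ have rows $R_1,\dots,R_n$, and put
$$q(u,v,w,x)=\sum_yA_{uy}A_{vy}A_{wy}A_{xy}.$$
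For fixed $u,v$, the *cell of $w$ with label $a$* is $\{y:q(u,v,w,y)=a\}$. The *table* $T(u,v,w,x)$ records, for all labels $a,a'\in\{0,\dots,n\}$, the size of the intersection of the cell of $w$ labelled $a$ with the cell of $x$ labelled $a'$. We write $\mathcal T(A)$ for the set of tables that occur, so $|\mathcal T(A)|\le n^4$.

**Remark 2.3.** If $A$ is an adjacency matrix, then $\chi_1(u,v,w,x)$ determines $q(u,v,w,x)$, and hence $\chi_2(u,v,w,x)$ determines $T(u,v,w,x)$. Graphs that are indistinguishable by two rounds of 4-WL therefore have the same set $\mathcal T$.

Next we single out the columns that can be predicted from a sample of rows.

**Definition 2.4.** Let $S\in\{0,1\}^{b\times n}$ have columns $a_1,\dots,a_n$. Obtain $S'$ from a singular value decomposition of $S$ by deleting the terms with singular value greater than $\sqrt{bn/t}$. Then
$$S'=QS=S(\mathrm{Id}-\Pi)$$
for orthogonal projections $Q$ and $\Pi$, where $\Pi$ projects onto the span of the deleted right singular vectors. Put $a'_x=Qa_x$, so that $|a'_x|^2\le b$. We call $x$ *flat* if $|a'_x|^2<\eta b$.

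A family $\mathcal F\subseteq\{0,1\}^{n\times n}$ is *anchored at* $u_1,\dots,u_b\in[n]$ if the rows $u_1,\dots,u_b$ form the same matrix $S$ in all its members, and all its members have the same $x$th column whenever $x$ is flat.

The last definition describes distributions whose first two moments are stable under reweighting.

**Definition 2.5.** Write $m_\nu$ and $\Sigma_\nu$ for the mean and covariance of a distribution $\nu$ on $\{0,1\}^n$. A distribution $\mu$ is *regular* if, for every $\nu$ with $d=\mathrm{KL}(\nu\|\mu)<\infty$,

- (R1) $|m_\nu-m_\mu|^2\le Kd$,
- (R2) $|\Sigma_\nu-\Sigma_\mu|\le K(1+d)$,
- (R3) $\operatorname{tr}\big(B(\Sigma_\mu-\Sigma_\nu)\big)\le K|B|\sqrt d$ for every positive semidefinite $B$.

**Remark 2.6.** The Gibbs variational principle states that $\log\mathbb E_\mu e^F=\max_\nu(\mathbb E_\nu F-\mathrm{KL}(\nu\|\mu))$. Together with (R1), it gives
$$\mathbb E_\mu e^{\langle v,X-m_\mu\rangle}\le e^{K|v|^2/4}\qquad(v\in\mathbb R^n).\tag{1}$$
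Letting $v\to0$ gives $\|\Sigma_\mu\|\le K/2$. Since $\operatorname{tr}\Sigma_\mu\le n/4$, we also have $|\Sigma_\mu|^2\le Kn/8$.

### 2.2. Lemmas and Proofs

We first show that the tables allow the small cells to be described cheaply. This is the only step that uses the test.

**Lemma 2.7.** *Fix a set $\mathcal T$ of tables, indices $u,v$ and an integer $1\le\ell\le\sqrt n$. The matrices with $\mathcal T(A)=\mathcal T$ can be partitioned into at most $\exp(Cn^2\log n/\ell)$ families such that, for all $w,x$, the number $q(u,v,w,x)$ takes at most $\ell^2$ values on each family.*

*Proof.* Identify cells with their indicator vectors, and call a cell small if it has at most $n/\ell^2$ elements. We assign a string to $A$ by visiting $w=1,\dots,n$ and declaring some indices to be pivots. Let $\mathcal W$ be the span of all cells of the pivots declared so far. One bit records which of the following cases holds.

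- The small cells of $w$ raise the dimension of $\mathcal W$ by at least $\ell$. Then $w$ becomes a pivot, and we write down the whole function $q(u,v,w,\cdot)$.
- Otherwise, choose fewer than $\ell$ small cells of $w$ whose span with $\mathcal W$ contains all small cells of $w$. Write them down with their labels. Also write down the positions in $\mathcal T$ of $T(u,v,w,w)$, and of $T(u,v,w,w')$ for each earlier pivot $w'$.

There are at most $n/\ell$ pivots, each costing $O(n\log n)$ bits. Every other index costs $O(n\log n/\ell)$ bits. So the string has $O(n^2\log n/\ell)$ bits.

We claim that the string determines all small cells with their labels, and the labels of all other cells. This is clear for pivots. For any other $w$, the table $T(u,v,w,w)$ gives the size of the cell with each label. A small cell that was not written down lies in the span of known vectors, namely the cells of earlier pivots and the written cells of $w$. Its inner products with the former are given by the tables, and those with the latter are zero. These inner products determine it.

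Each $w$ has fewer than $\ell^2$ cells that are not small. Grouping matrices by their string therefore proves the lemma. ∎

Anchoring a family is also cheap.

**Lemma 2.8.** *The set $\{0,1\}^{n\times n}$ can be partitioned into at most $\exp(C\eta n^2\log n)$ anchored families.*

*Proof.* Given $A$, sample $u_1,\dots,u_b$ independently and uniformly, and let $S$ consist of the corresponding rows. Put $\delta=\eta/(4t)$. Since $2n^2e^{-2b\delta^2}<1$, Hoeffding's inequality gives a sample for which every entry of $S^\top S/b-A^\top A/n$ has absolute value at most $\delta$. Fix such a sample.

Let $x$ be flat, and let $e_x$ be the $x$th basis vector. We have $(bn/t)|\Pi e_x|^2\le|S\Pi e_x|^2\le|a_x|^2\le b$, so $\|\Pi e_x\|_1\le\sqrt t$. Hence $z=e_x-\Pi e_x$ satisfies $\|z\|_1\le2\sqrt t$ and $Sz=a'_x$. It follows that
$$|Az|^2/n\le|a'_x|^2/b+4t\delta\le2\eta.$$
Rounding $A\Pi e_x$ thus recovers the column $Ae_x$ in all but at most $8\eta n$ positions.

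Record the sample, the matrices $S$ and $AS^\top$, and the wrong positions in each flat column. This takes $O(bn\log n+\eta n^2\log n)=O(\eta n^2\log n)$ bits. The range of $\Pi$ lies in the row space of $S$, so the record determines $A\Pi$, and hence all flat columns. Group matrices by their record. ∎

For a family anchored at $u_1,\dots,u_b$, let $D_{jj'}$ be the diagonal matrix with entries $S_{jx}S_{j'x}$. Then
$$q(u_j,u_{j'},v,w)=R_v^\top D_{jj'}R_w.\tag{2}$$
The following quantity measures how many of these forms fluctuate independently:
$$\tau(\Sigma,\Sigma')=\sum_{x,y}\Sigma_{xy}\Sigma'_{xy}\langle a'_x,a'_y\rangle^2.$$
When $\Sigma=\Sigma'$ every term is nonnegative. This is the reason for using pairs of sampled rows, and hence a test of order four.

**Lemma 2.9.** *Let $\Sigma,\Sigma'$ be covariances of regular distributions. Then $\tau(\Sigma,\Sigma')\ge0$, and there is $P\subseteq[b]^2$ with*
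$$|P|\ge\frac{t\,\tau(\Sigma,\Sigma')}{Kb^2n}-1$$
*such that, for all $\xi\in\mathbb R^P$, the matrix $D_\xi=\sum_{p\in P}\xi_pD_p$ satisfies $\operatorname{tr}(\Sigma D_\xi\Sigma'D_\xi)\ge n\|\xi\|_1^2/\Lambda$.*

*Proof.* Let $F$ and $F'$ be the $n\times b^2$ matrices with rows $a_x\otimes a_x$ and $a'_x\otimes a'_x$. Put
$$M=F^\top(\Sigma\circ\Sigma')F,\qquad M'=F'^\top(\Sigma\circ\Sigma')F'=(Q\otimes Q)M(Q\otimes Q).$$
Both are positive semidefinite. Moreover, $\xi^\top M\xi=\operatorname{tr}(\Sigma D_\xi\Sigma'D_\xi)$ and $\operatorname{tr}M'=\tau(\Sigma,\Sigma')$.

Since $F'F'^\top=(S'^\top S')\circ(S'^\top S')$, Schur's theorem gives $\|F'\|^2\le b^2n/t$, and then $\|M'\|\le Kb^2n/t$. Let $N$ be the number of eigenvalues of $M$ that are at least $n/t$. Its compression $M'$ has at most $N$ such eigenvalues. Therefore
$$\tau(\Sigma,\Sigma')\le N\cdot Kb^2n/t+b^2\cdot n/t\le(N+1)Kb^2n/t.$$

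It remains to find $P$ of size $N$, and we may assume $N\ge1$. We have $M\succeq(n/t)OO^\top$ for a $b^2\times N$ matrix $O$ with orthonormal columns. Choose a set $P$ of $N$ rows for which the submatrix $O_P$ maximises $|\det O_P|$. By Cramer's rule, all entries of $OO_P^{-1}$ lie in $[-1,1]$. Hence $\|O_P^{-1}\|=\|OO_P^{-1}\|\le b^2$. For $\xi$ supported on $P$ we obtain
$$\xi^\top M\xi\ge\frac{n|\xi|^2}{tb^4}\ge\frac{n\|\xi\|_1^2}{tb^6},$$
and $tb^6\le\eta^{-174}\le\Lambda$. ∎

We need two analytic results. The first, proved in Appendix A, extracts regular pieces from any distribution of high entropy.

**Lemma 2.10.** *Every distribution $\lambda$ on $\{0,1\}^n$ is a finite mixture $\sum_{\alpha\ge0}\pi_\alpha\mu_\alpha$ such that each $\mu_\alpha$ with $\alpha\ge1$ is regular, with covariance of trace at least $\eta^2n/2$, and $1-\pi_0\ge\mathrm H(\lambda)/n-3\eta$.*

The second is proved in Section 3.

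**Theorem 2.11.** *Let $X,Y$ be independent vectors with regular distributions. Let $D_1,\dots,D_N$ be real $n\times n$ matrices with $\|D_j\|\le1$ and $N\le n^{1/100}$. Suppose that $D_\xi=\sum_j\xi_jD_j$ satisfies*
$$\operatorname{tr}(\Sigma_XD_\xi\Sigma_YD_\xi^\top)\ge n\|\xi\|_1^2/\Lambda\qquad\text{for all }\xi\in\mathbb R^N.$$
*Then $\mathbb P(X^\top D_jY=z_j\text{ for all }j)\le n^{-N/20}$ for every $z\in\mathbb R^N$.*

We can now bound the size of a family with short lists.

**Proposition 2.12.** *Let $\mathcal F$ be anchored at $u_1,\dots,u_b$. Suppose that, for all $j,j',v,w$, the number $q(u_j,u_{j'},v,w)$ takes at most $n^{1/25}$ values on $\mathcal F$. Then $\log|\mathcal F|\le6\eta n^2$.*

*Proof.* Let $A$ be uniform in $\mathcal F$. Let $h_s$ be the average of $\mathrm H(R_v\mid R_J)$ over sets $J\subseteq[n]$ of size $s$ and indices $v\notin J$. The chain rule gives $\log|\mathcal F|=\sum_{s<n}h_s$. Moreover, $h_s-h_{s+1}$ is the average of $\mathrm I(R_v;R_w\mid R_J)$ over $|J|=s$ and distinct $v,w\notin J$. Thus $h_s$ is non-increasing. Since $h_0\le n$, some $s\le\eta n$ satisfies
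$$h_s-h_{s+1}\le1/\eta.\tag{3}$$
If $h_s\le5\eta n$, then $\log|\mathcal F|\le sn+5\eta n^2$ and we are done. We assume $h_s>5\eta n$ and contradict (3).

Choose $J$ uniformly among sets of size $s$, and condition on $J$ and $R_J$. For each $v\notin J$, decompose the conditional law of $R_v$ into pieces $\mu_{v,\alpha}$ by Lemma 2.10. Draw the index $\alpha_v$ of a piece from its posterior distribution given $R_v$, using fresh randomness for each $v$. Then $R_v$ has law $\mu_{v,\alpha}$ given $\alpha_v=\alpha$. Let $\Sigma_v$ be the covariance of $\mu_{v,\alpha_v}$ if $\alpha_v\ge1$, and let $\Sigma_v=0$ otherwise.

*Step 1: a large value of $\tau$ forces dependence.* Fix distinct $v,w\notin J$, and let $\mathcal E$ be the set of values taken by $(R_v,R_w)$ on $\mathcal F$. If $\alpha_v,\alpha_w\ge1$, take $P$ from Lemma 2.9, noting that $|P|\le b^2\le n^{1/100}$. By (2), the forms indexed by $P$ take at most $n^{|P|/25}$ joint values on $\mathcal E$. Theorem 2.11 gives
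$$(\mu_{v,\alpha_v}\otimes\mu_{w,\alpha_w})(\mathcal E)\le n^{|P|/25-|P|/20}\le e^{-|P|}\le\exp\Big(1-\frac{t\,\tau(\Sigma_v,\Sigma_w)}{Kb^2n}\Big).$$
The final bound is trivially true if either index is $0$.

Attaching the indices to the rows does not change their mutual information. By the chain rule for relative entropy, this mutual information is at least the expected relative entropy of the law of $(R_v,R_w)$ given $(\alpha_v,\alpha_w)$ with respect to $\mu_{v,\alpha_v}\otimes\mu_{w,\alpha_w}$. That law is supported on $\mathcal E$, so its relative entropy is at least $-\log(\mu_{v,\alpha_v}\otimes\mu_{w,\alpha_w})(\mathcal E)$. Averaging over all choices, including $v\ne w$, we get
$$h_s-h_{s+1}\ge\frac{t}{Kb^2n}\,\mathbb E\,\tau(\Sigma_v,\Sigma_w)-1.\tag{4}$$

*Step 2: $\tau$ is large on average.* Let $\bar\Sigma$ be the average of $\Sigma_v$ over $v\notin J$. Flat columns are constant on $\mathcal F$, so $\bar\Sigma_{xx}=0$ for flat $x$. Keeping only the terms with $x=y$, we find
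$$\tau(\bar\Sigma,\bar\Sigma)\ge\eta^2b^2\sum_x\bar\Sigma_{xx}^2\ge\eta^2b^2(\operatorname{tr}\bar\Sigma)^2/n.$$
By Lemma 2.10, $\mathbb E\operatorname{tr}\bar\Sigma\ge(\eta^2n/2)(h_s/n-3\eta)\ge\eta^3n$. Hence $\mathbb E\,\tau(\bar\Sigma,\bar\Sigma)\ge\eta^8b^2n$.

By bilinearity, $\tau(\bar\Sigma,\bar\Sigma)$ is the average of $\tau(\Sigma_v,\Sigma_w)$ over all $v,w\notin J$. Since $\tau(\Sigma_v,\Sigma_v)\le b^2|\Sigma_v|^2\le b^2Kn$, the pairs with $v=w$ contribute at most $2b^2K$ to this average. So the expectation in (4) is at least $\eta^8b^2n/2$, and
$$h_s-h_{s+1}\ge\frac{t\eta^8}{2K}-1=\frac1{20\eta^2}-1.$$
This contradicts (3). ∎

*Proof of Theorem 1.1.* By Remark 2.3, the graphs to be counted have the same set $\mathcal T$. Partition them by Lemma 2.8. Refine each part by Lemma 2.7, with $\ell=\lfloor n^{1/50}\rfloor$, once for each of its $b^2$ pairs $(u_j,u_{j'})$. Since $b^2/\ell\le\eta$, this produces at most $\exp(C\eta n^2\log n)$ families, and Proposition 2.12 applies to each. The total number of graphs is at most $\exp(C\eta n^2\log n)\le2^{n^{2-c}}$. ∎

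*Proof of Theorem 1.2.* Fix the set of values of $q$, in at most $2^{n+1}$ ways. Then apply Lemma 2.8 and Proposition 2.12. ∎

## 3. Anti-concentration of bilinear forms

Our goal is to prove Theorem 2.11. The coordinates of a regular vector may be strongly dependent, so we compare the whole vector with a Gaussian at once. Put $\sigma=n^{3/8}$, and let $W$ be a standard Gaussian vector in $\mathbb R^n$. The following lemma is proved in Appendix B.

**Lemma 3.1.** *Let $Y$ have a regular distribution with covariance $\Sigma$. Put $\bar Y=Y-\mathbb EY$, and let $\gamma\sim\mathcal N(0,\Sigma)$. If $h:\mathbb R^n\to\mathbb R$ is 1-Lipschitz and $g(y)=\mathbb E\,h(y+\sigma W)$, then*
$$\mathbb E\exp\Big(\frac{g(\bar Y)-\mathbb E\,g(\gamma)}{48K}\Big)\le e.$$

We use it to bound a single Fourier coefficient.

**Lemma 3.2.** *Let $X,Y$ be independent vectors with regular distributions. Let $0<\theta\le\theta_1:=n^{-3/8}/(160K^3\Lambda^2)$. If $\|D\|\le\theta$ and $\operatorname{tr}(\Sigma_XD\Sigma_YD^\top)\ge\theta^2n/\Lambda$, then*
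$$\big|\mathbb E\,e^{iX^\top DY}\big|\le\exp\Big(1-\frac{\theta\sqrt n}{1536K\Lambda}\Big).$$

*Proof.* Call the left side $\beta$. Put $L=\theta\sqrt n$, where we may assume $L\ge1$. Let $Z=D^\top X$, so that $|Z|\le L$, and let $\Psi(z)=\mathbb E\,e^{i\langle Z,z\rangle}$. Choose an even integer $m$ with $\frac12\le m\theta^2K^3\Lambda\le1$. Let
$$U=\sum_{j=1}^m(-1)^j\bar Y_j,\qquad V=\sum_{j=1}^m\gamma_j,$$
where the $\bar Y_j$ are independent copies of $Y-\mathbb EY$, and the $\gamma_j$ are independent with law $\mathcal N(0,\Sigma_Y)$. By Jensen's inequality,
$$\beta^m\le\mathbb E_Z\big|\mathbb E_Ye^{i\langle Z,Y\rangle}\big|^m=\mathbb E\,\Psi(U).\tag{5}$$
We bound $\Psi$ by means of the function
$$f(z)=\sup_{w\in\mathbb R^n}\big(\log|\Psi(z+w)|-2L|w|\big).$$
It is finite and $2L$-Lipschitz, and $|\Psi|\le e^f\le1$.

*Step 1: $f$ is very negative at the Gaussian $V$.* Let $X'$ be an independent copy of $X$, and put $Z'=D^\top X'$. Define
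$$B=\tfrac m2D\Sigma_YD^\top,\qquad p=\mathbb E\exp\big(-(X-X')^\top B(X-X')\big).$$
For every distribution $\nu$ and every fixed $x'$, we have $\mathbb E_\nu(X-x')^\top B(X-x')\ge\operatorname{tr}(B\Sigma_\nu)$. Conditioning on $X'$ and applying the Gibbs principle with (R3), we obtain
$$\log p\le-\operatorname{tr}(B\Sigma_X)+\sup_{d\ge0}\big(K|B|\sqrt d-d\big)\le-\frac{mL^2}{2\Lambda}+\frac{K^2|B|^2}4\le-\frac{mL^2}{4\Lambda}.$$
The last step uses $|B|^2\le m^2\theta^4Kn$ and $m\theta^2K^3\Lambda\le1$.

Let $E_k(z)=\mathbb E[Z^{\otimes k}e^{i\langle Z,z\rangle}]$. Taylor expansion gives $|\Psi(z+w)|\le\sum_{k\ge0}|E_k(z)||w|^k/k!$. Since $|w|^ke^{-2L|w|}/k!\le(2L)^{-k}$, it follows that
$$e^{f(z)}\le\sum_{k\ge0}(2L)^{-k}|E_k(z)|.$$
Integrating over $V$ first, we find
$$\mathbb E|E_k(V)|^2=\mathbb E\Big[\langle Z,Z'\rangle^k\exp\big(-(X-X')^\top B(X-X')\big)\Big]\le L^{2k}p.$$
Therefore $\mathbb E\,e^{f(V)}\le2\sqrt p$, and by Jensen's inequality
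$$\mathbb Ef(V)\le\log2-\frac{mL^2}{8\Lambda}.\tag{6}$$

*Step 2: replacing $V$ by $U$.* Put $\rho=1/(96KL)\le1$ and
$$g_j(z)=\mathbb Ef(z+\gamma_{j+1}+\dots+\gamma_m+\sigma W)\qquad(0\le j\le m).$$
Fix $z$ and apply Lemma 3.1 to $h(y)=\mathbb Ef(z\pm y+\gamma_{j+1}+\dots+\gamma_m)/(2L)$. As $W$ and $\gamma_j$ are symmetric, this gives
$$\mathbb E\exp\big(\rho g_j(z\pm\bar Y_j)\big)\le\exp\big(1+\rho g_{j-1}(z)\big).$$
Applying this for $j=m,\dots,1$ yields $\mathbb E\,e^{\rho g_m(U)}\le e^{m+\rho g_0(0)}$. Averaging over $\sigma W$ changes $f$ by at most $2L\sigma\sqrt n=2Ln^{7/8}$. We combine these facts with (5), (6) and $|\Psi|\le e^{\rho f}$ to get
$$\beta^m\le\mathbb E\,e^{\rho f(U)}\le\exp\Big(m+\rho\Big(5Ln^{7/8}-\frac{mL^2}{8\Lambda}\Big)\Big).$$
Since $\theta\le\theta_1$, we have $mL\ge\sqrt n/(2\theta K^3\Lambda)\ge80\Lambda n^{7/8}$, and so $5Ln^{7/8}\le mL^2/(16\Lambda)$. Taking $m$th roots gives $\beta\le\exp(1-\rho L^2/(16\Lambda))$, which is the claim. ∎

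*Proof of Theorem 2.11.* Assume $N\ge1$. Let $\xi$ be the difference of two independent uniform points of the $\ell^1$-ball of radius $\theta_1/2$ in $\mathbb R^N$. The characteristic function of $\xi$ is nonnegative and equals $1$ at the origin. Hence
$$\mathbb P(X^\top D_jY=z_j\text{ for all }j)\le\mathbb E\,e^{i(X^\top D_\xi Y-\langle\xi,z\rangle)}\le\mathbb E_\xi\big|\mathbb E\,e^{iX^\top D_\xi Y}\big|.$$
Put $\theta_0=3072K\Lambda N\log n/\sqrt n$. If $\|\xi\|_1>\theta_0$, then Lemma 3.2 with $\theta=\|\xi\|_1$ bounds the inner expectation by $n^{-N}$. Comparing volumes gives $\mathbb P(\|\xi\|_1\le\theta_0)\le(2\theta_0/\theta_1)^N$. Since $K\le n^{1/1000}$,
$$2\theta_0/\theta_1\le CK^4\Lambda^3Nn^{-1/8}\log n\le Cn^{-0.051}\log n.$$
The two contributions sum to at most $n^{-N/20}$. ∎

## 4. Double covers and the tests of lower order

The double covers of $K_m$ show that Theorem 1.1 fails at order one. We now use double covers to explain what is at stake at orders two and three.

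For $H\in\{\pm1\}^{m\times m}$, let $G_H$ be the double cover of $K_{m,m}$ in which the left vertex $(i,\varepsilon)$ is adjacent to the right vertex $(j,\varepsilon')$ when $\varepsilon\varepsilon'=H_{ij}$. Recall that $H$ is a Hadamard matrix if $HH^\top=m\,\mathrm{Id}$. The following observation is an easier relative of a theorem on planar homomorphism counts (Chan & Martin, 2024; Gromada, 2024).

**Proposition 4.1.** *The graphs $G_H$, for $H$ a Hadamard matrix of order $m$, are all 3-WL equivalent.*

*Proof.* Two graphs are $k$-WL equivalent if and only if they receive the same number of homomorphisms from every graph $F$ of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018). Write each adjacency indicator of $G_H$ as $(1+\varepsilon\varepsilon'H_{ij})/2$, expand, and sum over the signs. This gives
$$\hom(F,G_H)=2^{|\mathcal V(F)|-|\mathcal E(F)|}\sum_{F'}Z(F'),\qquad Z(F')=\sum_{\phi:\mathcal V(F')\to[m]}\ \prod_{uv\in\mathcal E(F')}H_{\phi(u)\phi(v)}.$$
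The first sum runs over the proper left/right colourings of $F$ and the spanning subgraphs $F'$ with all degrees even. In each edge, $u$ is the left end.

We show by induction that $Z(F')$ does not depend on $H$, for every properly left/right coloured multigraph $F'$ with even degrees and treewidth at most 3. Pairs of parallel edges can be deleted, since $H_{ij}^2=1$. A nonempty simple graph of treewidth at most 3 has a vertex of degree at most 3, which here means 0 or 2. Deleting an isolated vertex gives a factor $m$. By orthogonality, contracting both edges at a vertex of degree 2 also gives a factor $m$. Each operation preserves the hypotheses. ∎

Theorem 1.1 at order two or three would therefore bound the number of Hadamard matrices of order $m$ by $2^{O(m^{2-c})}$. Ferber et al. (2018) proved the bound $2^{(1-c')m^2/2}$ for some $c'>0$, and we know of no power saving. We do obtain one for Hadamard matrices with few types, a class studied by Mohammadian & Tayfeh-Rezaie (2016).

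**Corollary 4.2.** *There are at most $2^{n+n^{2-c}}$ Hadamard matrices of order $n$ for which the sums $\sum_yH_{uy}H_{vy}H_{wy}H_{xy}$ take at most $n^{1/200}$ values.*

*Proof.* Negate columns so that the first row is all ones. This preserves the sums and costs a factor $2^n$. Put $A_{vy}=(1+H_{vy})/2$. Then $16q(u,v,w,x)$ is the sum of $n$, of ten terms lying in $\{0,n\}$, and of five sums of the given form. So $q$ takes at most $11n^{1/40}\le n^{1/25}$ values, and Theorem 1.2 applies. ∎

## 5. Conclusion

We showed that a WL test of fixed order and fixed depth determines every graph up to $n^{2-c}$ bits. Covering spaces hide a constant fraction of the bits of a graph from message passing, and no construction can do the same at order four.

Our exponent is far from the lower bound $2^{\Omega(n)}$, and the theorem is only asymptotic. It remains to decide whether, for every $\varepsilon>0$, some fixed order leaves at most $n^{1+\varepsilon}$ bits undetermined, and whether a power saving holds at orders two and three.

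## References

- Babai, L., Erdős, P., and Selkow, S. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- Bamberger, J. A topological characterisation of Weisfeiler-Leman equivalence classes. arXiv:2206.11876, 2022.
- Bourgain, J. More on the sum-product phenomenon in prime fields and its applications. *Int. J. Number Theory*, 2005.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chan, A. and Martin, W. J. Quantum isomorphism of graphs from association schemes. *J. Combin. Theory Ser. B*, 2024.
- Dahan, A., Grohe, M., Neuen, D., and Novotný, T. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- Dell, H., Grohe, M., and Rattan, G. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
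- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- Ferber, A., Jain, V., and Zhao, Y. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222, 2018.
- Frieze, A., Kannan, R., and Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 2004.
- Goreinov, S., Tyrtyshnikov, E., and Zamarashkin, N. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.
- Gromada, D. Quantum symmetries of Hadamard matrices. *Trans. Amer. Math. Soc.*, 2024.
- *Low-Error Extractors*. arXiv:2612.49346, 2027.
- Maron, H., Ben-Hamu, H., Serviansky, H., and Lipman, Y. Provably powerful graph networks. *NeurIPS*, 2019.
- Mohammadian, A. and Tayfeh-Rezaie, B. Hadamard matrices with few distinct types. arXiv:1610.02839, 2016.
- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
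- Morris, C., Ritzert, M., Fey, M., Hamilton, W., Lenssen, J., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- Pikhurko, O. and Verbitsky, O. Edit distance and domination within Weisfeiler-Leman classes. arXiv:2612.11574, 2026.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Rao, A. and Yehudayoff, A. Anti-concentration and the exact gap-Hamming problem. arXiv:2201.01374, 2022.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

## A. Decomposition into regular pieces

We first find one regular distribution on any large set.

**Lemma A.1.** *Every $\mathcal S\subseteq\{0,1\}^n$ with $\log|\mathcal S|\ge2\eta n$ supports a regular distribution $\mu$ with $\operatorname{tr}\Sigma_\mu\ge\eta^2n/2$.*

*Proof.* Put $\Phi(\nu)=\operatorname{tr}\Sigma_\nu+\log\det(\mathrm{Id}+\Sigma_\nu)$, so that $0\le\Phi\le n/2$. Let $\mu$ maximise $\mathrm H-\eta\Phi$ among distributions on $\mathcal S$. Comparison with the uniform distribution gives $\mathrm H(\mu)\ge3\eta n/2$. The entropy of a bit is at most twice its standard deviation, so $\mathrm H(\mu)\le2\sqrt{n\operatorname{tr}\Sigma_\mu}$. This gives the bound on the trace.

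The function $\Phi$ is smooth, and entropy has infinite inward slope at the boundary of the simplex. So $\mu$ has full support on $\mathcal S$ and is a critical point. Let $\nu$ be any distribution on $\mathcal S$, and put $d=\mathrm{KL}(\nu\|\mu)$, $u=m_\nu-m_\mu$ and $\Gamma=\mathrm{Id}+\Sigma_\mu$. The derivative of $\Phi$ at $\mu$ in the direction $\nu-\mu$ is
$$\Phi'=\operatorname{tr}\big((\mathrm{Id}+\Gamma^{-1})(\Sigma_\nu-\Sigma_\mu+uu^\top)\big).$$
Criticality gives $-\sum_x(\nu(x)-\mu(x))\log\mu(x)=\eta\Phi'$, that is, $\mathrm H(\nu)-\mathrm H(\mu)=\eta\Phi'-d$. Maximality gives $\mathrm H(\nu)-\mathrm H(\mu)\le\eta(\Phi(\nu)-\Phi(\mu))$. Let $\kappa_1,\dots,\kappa_n>-1$ be the eigenvalues of $E=\Gamma^{-1/2}(\Sigma_\nu-\Sigma_\mu)\Gamma^{-1/2}$. We conclude that
$$\frac d\eta\ge\Phi'-\Phi(\nu)+\Phi(\mu)\ge|u|^2+\sum_j\big(\kappa_j-\log(1+\kappa_j)\big)\ge|u|^2+\frac14\sum_j\min(\kappa_j^2,|\kappa_j|).$$

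This proves (R1) with $1/\eta$ in place of $K$. As in Remark 2.6, it follows that $\|\Sigma_\mu\|\le1/(2\eta)$, and so $\|\Gamma\|\le2/\eta$.

Treating the eigenvalues at most $1$ and those above $1$ separately gives $|E|\le2\sqrt{d/\eta}+4d/\eta\le1+5d/\eta$. Since $|\Sigma_\nu-\Sigma_\mu|\le\|\Gamma\||E|$, this proves (R2).

The negative part $E_-$ of $E$ satisfies $|E_-|\le2\sqrt{d/\eta}$. For positive semidefinite $B$ we therefore have
$$\operatorname{tr}\big(B(\Sigma_\mu-\Sigma_\nu)\big)=-\operatorname{tr}(\Gamma^{1/2}B\Gamma^{1/2}E)\le\|\Gamma\||B||E_-|\le K|B|\sqrt d,$$
which is (R3). ∎

*Proof of Lemma 2.10.* Start with the measure $\lambda$. While the support of the remaining measure has at least $e^{2\eta n}$ points, apply Lemma A.1 to it and subtract the largest multiple of $\mu$ that leaves a nonnegative measure. The support shrinks at every step, so the process stops. The remainder is $\pi_0\mu_0$, where $\mu_0$ is supported on fewer than $e^{2\eta n}$ points. Hence
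$$\mathrm H(\lambda)\le\log2+2\eta n+(1-\pi_0)n\le3\eta n+(1-\pi_0)n.\qquad∎$$

## B. Comparison with a Gaussian

*Proof of Lemma 3.1.* Let $\mu$ be the law of $Y$, and put $\Delta=g(\bar Y)-\mathbb E\,g(\gamma)$. Let $r\ge1$, and let $\nu$ be $\mu$ conditioned on an event of probability at least $e^{-r}$. Then $\mathrm{KL}(\nu\|\mu)\le r$. We claim that
$$\mathbb E_\nu\Delta\le24Kr.\tag{7}$$
The claim implies $\mathbb P(\Delta>24Kr)<e^{-r}$ for all $r\ge1$, since otherwise we could condition on this event. Integrating the tail gives $\mathbb E\,e^{\Delta/(48K)}\le e^{1/2}+e^{-1/2}<e$, as required.

As $g$ is 1-Lipschitz, we always have $\Delta\le|\bar Y|+\mathbb E|\gamma|\le\frac32\sqrt n$. This proves (7) when $Kr\ge\sqrt n/16$, so we assume $Kr<\sqrt n/16$.

Write $g(y)=\mathbb E\big[h(\sigma W)\exp(\langle W,y\rangle/\sigma-|y|^2/(2\sigma^2))\big]$, and expand the exponential in Hermite polynomials of $W$. This gives symmetric tensors $\phi_k$ with
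$$g(y)=g(0)+\sum_{k\ge1}\frac{\langle\phi_k,y^{\otimes k}\rangle}{\sigma^k\sqrt{k!}},\qquad\sum_{k\ge1}|\phi_k|^2=\operatorname{Var}h(\sigma W)\le\sigma^2.$$
Here we used Parseval's identity and the Gaussian Poincaré inequality. The series is dominated by $C\sigma e^{|y|^2/\sigma^2}$, which is integrable for $y=\gamma$ because $\|\Sigma\|<\sigma^2/2$. We may therefore integrate term by term:
$$\mathbb E_\nu\Delta\le\sum_{k\ge1}\frac{\big|\mathbb E_\nu\bar Y^{\otimes k}-\mathbb E\gamma^{\otimes k}\big|}{\sigma^{k-1}\sqrt{k!}}.\tag{8}$$
By (R1), the term $k=1$ is at most $\sqrt{Kr}\le Kr$. By (R1) and (R2), the term $k=2$ is at most $K(1+r)+Kr\le3Kr$.

For the other terms, put $a=\sqrt{Knr}$. If $|y|\le\sqrt n$, then (1) and $\nu\le e^r\mu$ give
$$\mathbb E_\nu e^{r|\langle\bar Y,y\rangle|/a}\le2e^{r+r/4}\le e^{2r}.$$
By Jensen's inequality, $\mathbb E_\nu e^{|\langle\bar Y,y\rangle|/a}\le e^2$. Taking $y$ to be an independent copy $\bar Y'$ drawn under $\nu$, we get
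$$\big|\mathbb E_\nu\bar Y^{\otimes k}\big|^2=\mathbb E\langle\bar Y,\bar Y'\rangle^k\le e^2\,k!\,a^k.$$
The same bound holds for $|\mathbb E\gamma^{\otimes k}|^2$. Indeed, for an independent copy $\gamma'$, the bound $|\Sigma|^2\le a^2/8$ gives
$$\mathbb E\,e^{|\langle\gamma,\gamma'\rangle|/a}\le2\det(\mathrm{Id}-\Sigma^2/a^2)^{-1/2}\le2\sqrt{8/7}\le e^2.$$

Since $a^2/\sigma^4=Kr/\sqrt n<1/16$, the terms with $k\ge3$ in (8) sum to at most
$$2e\sigma\sum_{k\ge3}\Big(\frac{Kr}{\sqrt n}\Big)^{k/4}\le4e\,n^{3/8}\Big(\frac{Kr}{\sqrt n}\Big)^{3/4}\le11Kr.$$
Altogether $\mathbb E_\nu\Delta\le15Kr$, which proves (7). ∎
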